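# The value of known marginals in additive inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be known about the design in order to estimate a centred component of a blurred additive signal at a point. The errors are Gaussian, the convolution is mildly ill-posed with a local or polynomially decaying inverse, and the design density is close to a density with multivariate Student tails. We determine the minimax exponent for every level of information. In each dimension $d\ge2$ the two-dimensional marginals give the same rate as the joint density, whereas the one-dimensional marginals give the same exponent as no information at all. The two exponents agree if the blurred components decay at least like $|x|^{-1/2}$. Under any slower polynomial decay they differ for sufficiently smooth signals and sufficiently heavy design tails, and then no estimator that knows only the one-dimensional marginals attains the oracle rate. We prove a similar result on the unit cube, for linear functionals of components with Hölder exponent below $1/2$.

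Keywords: inverse regression; additive models; known marginals; oracle property; minimax lower bound

Mathematical subject classification: Primary: 62G08; Secondary: 62C20

## 1 Introduction

Suppose that we observe

$$Y_k=g(\mathbf X_k)+\varepsilon_k,\qquad g=\psi*\theta,\qquad k=1,\dots,N. \tag{1.1}$$

The predictors $\mathbf X_k=(X_{k,1},\dots,X_{k,d})^T$ are independent with density $f$, the convolution function $\psi$ is a known probability density, and the signal is additive,

$$\theta(\mathbf x)=\theta_0+\theta_1(x_1)+\dots+\theta_d(x_d). \tag{1.2}$$

We also admit the Dirac measure for $\psi$, which gives direct regression.

In direct regression a component can be estimated, under broad conditions, as accurately as if the others were known [see Mammen et al. (1999), Horowitz et al. (2006), Wahl (2014)]. One-dimensional rates also hold for additive inverse problems in white noise [see Klemelä and Mammen (2010)]. For model (1.1), Hildebrandt et al. (2013) studied marginal integration with known $f$. Bissantz et al. (2013) combined smooth backfitting with Fourier inversion. Their theory takes only the one-dimensional marginals of $f$ as known, and it yields an oracle property when the components of $g$ are integrable against a polynomial weight. More recently, Ferrere et al. (2026) studied the prediction risk in direct regression over a class defined through the design. There, known marginals secure the classical rate and unknown rough marginals can destroy it.

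In the present paper we determine how far knowledge of the marginals can carry an estimator. Let $f$ have the tails of a Student density with $\nu$ degrees of freedom. Let the components of $\theta$ have smoothness $s$, and let those of $g$ decay like $|x|^{-r}$. Write $\beta$ for the degree of ill-posedness and $|x|^{-1-\gamma}$ for the decay of the inverse kernel, and put $\mu=\min\{\gamma,\nu\}$ and

$$\rho_2=\min\Big\{\frac{s}{2s+2\beta+1},\ \frac{\mu+r}{\nu+2r}\Big\},\qquad \rho_1=\min\Big\{\rho_2,\ \frac{\mu+r}{\nu+1}\Big\}. \tag{1.3}$$

Under the assumptions of Section 3, the pointwise minimax risk for a centred component is of order $N^{-\rho_2}$ if the two-dimensional marginals are known, and the full density gives no further gain. For $d\ge2$ the risk is $N^{-\rho_1+o(1)}$ if the one-dimensional marginals are known, and an estimator that is told nothing about $f$ attains the same exponent. Thus, as far as rates are concerned, integrability can be weakened to decay of order $|x|^{-1/2}$, and in general no further.

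The main contribution is the lower bound with prescribed marginals. We know of no earlier bound of this kind for additive models that exceeds the risk under a known design. The proof uses two established ideas. One is to perturb design and regression function together [see Robins et al. (2009)]. The other is moment matching [see Lepski et al. (1999), Wu and Yang (2019), and, for unknown designs, Zeng et al. (2024), Aronow and Lopatto (2026)]. Here a component cannot be hidden by changing the density of its own covariate, so it must be hidden behind a second component. The observations then form a random bipartite graph, and we construct two priors that agree on all its small trees. The upper bounds adapt known methods.

Section 2 defines the risks and the estimators, and Section 3 states the main result. Section 4 shows that the same phenomenon occurs on the unit cube, arbitrarily close to an independent design. All proofs are in Section 5.

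## 2 Estimation with partial knowledge of the design

We write $\langle x\rangle=1+|x|$ and denote the Fourier transform of $\phi$ by $\Phi_\phi$. Let $\psi_j$ and $f_j$ be the $j$th marginals of $\psi$ and $f$. Then $g(\mathbf x)=\theta_0+\sum_jg_j(x_j)$ with $g_j=\psi_j*\theta_j$. The components are identified only up to constants. We use the centring of smooth backfitting and estimate

$$\vartheta=\theta_1(0)-\int g_1f_1 .$$

For $s\ge1$, $r\ge0$ and $B>0$ let $\Theta$ be the set of signals (1.2) with

$$|\theta_0|\le B,\qquad \|\theta_j\|_{C^s}\le B,\qquad |g_j(x)|+|g_j'(x)|\le B\langle x\rangle^{-r}\quad\text{a.e.}\qquad(j=1,\dots,d),$$

where $\|\cdot\|_{C^s}$ is the Hölder norm on $\mathbb R$.

Fix a reference density $f^*$ and any $\kappa\in(0,1)$. Let $\mathcal F_0$ be the set of densities with $|f-f^*|\le\kappa f^*$. For $i=1,\dots,d$ let $\mathcal F_i$ consist of those $f\in\mathcal F_0$ whose $i$-dimensional marginals all equal those of $f^*$. The minimax risks

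$$R_N(i)=\inf_{\hat\vartheta}\ \sup_{f\in\mathcal F_i}\ \sup_{\theta\in\Theta}\ \mathbb E|\hat\vartheta-\vartheta| \tag{2.1}$$

are nonincreasing in $i$, and $i=d$ corresponds to a known design. We construct estimators in three steps.

**(1) Known joint density.** Let $K\in C_c^\infty(-1,1)$ be even, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For $0<h\le1$ define $U_h$ by $\Phi_{U_h}(w)=\Phi_K(hw)/\Phi_{\psi_1}(w)$, and put $v=U_h-f_1$.

For a large constant $x_0$ let $I_0=[-x_0,x_0]$ and $I_l=\{2^{l-1}x_0<|x|\le2^lx_0\}$ for $l\ge1$. Let $m_l$ be the uniform density on $I_l$ and $c_l=\int_{|x|>2^lx_0}v$. Omitting terms with index $-1$, define

$$v_l=v1_{I_l}+c_lm_l-c_{l-1}m_{l-1},\qquad b_l(\mathbf x)=\frac{v_l(x_1)\prod_{j\ge2}m_l(x_j)}{f(\mathbf x)},\qquad b=\sum_{l=0}^Jb_l . \tag{2.2}$$

The estimator is $N^{-1}\sum_kb(\mathbf X_k)Y_k$. This is marginal integration [see Linton and Nielsen (1995)] with a weight that changes from scale to scale.

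**(2) Known two-dimensional marginals.** Compute $b$ for $f=f^*$ and project it onto the closure of the additive functions in $L^2(f^*)$. Choose a bounded additive function $\bar b$ within distance $N^{-1/2}$ of the projection, and use $N^{-1}\sum_k\bar b(\mathbf X_k)Y_k$. This relies on the familiar fact that inner products of additive functions involve only two-dimensional marginals [see Mammen et al. (1999)].

**(3) No information.** Put $\vartheta_N=\theta_1(0)-N^{-1}\sum_kg_1(X_{k,1})$. Let $\hat{\mathbf w}\in\mathbb R^N$ minimize the strictly convex function

$$D^2(\mathbf w)=\sup_{\theta\in\Theta}\Big(\sum_kw_kg(\mathbf X_k)-\vartheta_N\Big)^2+\sigma^2\sum_kw_k^2 ,$$

where $\sigma^2$ is the error variance, and use $\sum_k\hat w_kY_k$. This is the minimax linear estimator given the design [see Donoho (1994)]. It involves neither $f$ nor $f^*$. Following Hirshberg and Wager (2021), we analyse it by comparison with the weights $b(\mathbf X_k)/N$.

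## 3 Asymptotic minimax risk

The symbols $c$ and $C$ denote positive constants that do not depend on $N$, $f$ or $\theta$, and $\lesssim$ and $\asymp$ refer to such constants. We make the following assumptions.

- **(A1)** The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the predictors.
- **(A2)** $f^*(\mathbf x)\asymp\langle\mathbf x\rangle^{-\nu-d}$ on $\mathbb R^d$ for some $\nu>0$.
- **(A3)** $\Phi_{\psi_1}$ is real and $\Phi_{\psi_1}(w)\asymp\langle w\rangle^{-\beta}$ for some $\beta\ge0$. For $j=1,2$ the function $1/\Phi_{\psi_j}$ is the Fourier transform of a distribution $u_j$, which is the sum of a compactly supported distribution and an integrable function.
- **(A4)** Outside a compact set, $|u_1(x)|\le C|x|^{-1-\gamma}$ for some $\gamma>0$. If $\gamma\le\nu$, then also $u_1(x)\le-c|x|^{-1-\gamma}$ there.

**Remark 3.1.**

(a) Assumption (A2) holds for every nondegenerate multivariate Student density, with or without correlation.

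(b) For the Laplace kernel used by Bissantz et al. (2013), $u_j$ is supported at the origin. Hence (A3) and (A4) hold with $\beta=2$ and any $\gamma>\nu$. Direct regression is covered in the same way with $\beta=0$.

(c) For the Linnik kernel $\Phi_\psi(\mathbf w)=(1+|\mathbf w|^\gamma)^{-1}$ with $0<\gamma<2$, the distribution $u_j$ is a negative multiple of $|x|^{-1-\gamma}$ away from the origin. Hence (A3) and (A4) hold with $\beta=\gamma$.

**Theorem 3.2.** *Let $d\ge2$, assume (A1)–(A4), and define $\rho_1,\rho_2$ by (1.3). Then for all large $N$*

$$R_N(i)\asymp N^{-\rho_2}\qquad(i=2,\dots,d)$$

*and*

$$N^{-\rho_1}e^{-C\sqrt{\log N\log\log N}}\le R_N(1)\le R_N(0)\le CN^{-\rho_1}.$$

*The upper bounds are attained by the estimators in Steps (2) and (3), respectively, with suitable $h$ and $J$ in Step (2).*

**Remark 3.3.** The lower bound does not rely on a rough design. If $|\partial^{\mathbf n}f^*|\le C_{\mathbf n}f^*$ for all multi-indices $\mathbf n$, as for Student densities, then the densities in the proof satisfy $f/f^*\to1$ uniformly, together with derivatives of every fixed order. The signals in the proof are infinitely differentiable as well.

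If $f_1$ and $\theta_0,\theta_2,\dots,\theta_d$ are known, the minimax risk is of exact order $N^{-\rho_2}$. The upper bound is Step (1) with $d=1$, and the proof of the lower bound (5.3) below varies only $\theta_1$. This gives the following consequence.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, the oracle rate $N^{-\rho_2}$ is attainable uniformly over $\mathcal F_1\times\Theta$ if and only if*

$$r\ge\frac12\qquad\text{or}\qquad\frac{\mu+r}{\nu+1}\ge\frac{s}{2s+2\beta+1}.$$

*Otherwise every estimator loses a power of $N$. In particular, this happens for large $s$ whenever $r<1/2$ and $\nu<1-2r$.*

As an example take a Cauchy design, the Linnik kernel with $\gamma=1/2$, and $r=0$, $s=9$. The exponent is $9/20$ with known two-dimensional marginals and $1/4$ with known one-dimensional marginals. For the Laplace kernel and in direct regression the loss arises through the centring constant, and it requires $\nu<1-2r$.

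There is no conflict with the limit theorem of Bissantz et al. (2013). The components of $g$ that cause the loss have unbounded $L^1$ norms, and Student designs violate Assumption (A9) of that paper.

## 4 Designs on the unit cube

In Theorem 3.2 the loss comes from a region where the components vary faster than the spacing of the data. On a bounded domain this happens for rough components, and no tail dependence is needed.

Let $f^*$ be a density on $[0,1]^d$ that is bounded away from zero and infinity. Let $g=g_0+\sum_jg_j(x_j)$ with $|g_0|\le B$ and $\|g_j\|_{C^\alpha[0,1]}\le B$. We estimate

$$\Lambda=\int_0^1\omega g_1,$$

where $\omega\not\equiv0$ is continuous and $\int_0^1\omega=0$. Examples are the nonconstant Fourier coefficients of $g_1$, from which a Fourier deconvolution estimator is built. Let $R_N^\Lambda(i)$ be the analogue of (2.1) for this class and this functional.

**Theorem 4.1.** *Let $d\ge2$ and $0<\alpha<1/2$, and assume (A1). Then $R_N^\Lambda(i)\asymp N^{-1/2}$ for $i=2,\dots,d$, and for all large $N$*

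$$N^{-\alpha}e^{-C\sqrt{\log N\log\log N}}\le R_N^\Lambda(1)\le R_N^\Lambda(0)\le N^{-\alpha}e^{-c\sqrt{\log N}} .$$

For $f^*\equiv1$ the marginals are exactly uniform and the copula density lies in $[1-\kappa,1+\kappa]$. The upper bound shows that a subpolynomial factor is really present in this problem. We do not determine its exact order, either here or in Theorem 3.2.

The upper bound is attained by backfitting with fresh data in each step. Divide each axis into $T$ equal cells, and let $\mathcal V_T$ be the space of additive functions whose components are constant on the cells. The orthogonal projection $\Pi_T$ of $L^2([0,1]^d)$ onto $\mathcal V_T$ has the kernel

$$\Pi_T(\mathbf x,\mathbf x')=T\,\#\{j: x_j\text{ and }x_j'\text{ lie in the same cell}\}-(d-1).$$

Put $f_+=(1+\kappa)\sup f^*$ and split the sample into batches of size $n$. Starting from $\hat g^{(0)}=0$, iterate

$$\hat g^{(l)}=\hat g^{(l-1)}+\frac1{nf_+}\sum_{k\in\text{batch }l}\Pi_{T_l}(\cdot,\mathbf X_k)\big(Y_k-\hat g^{(l-1)}(\mathbf X_k)\big). \tag{4.1}$$

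The estimator is the integral of the last iterate against $\omega(x_1)$. The final steps use more cells than observations, as in the higher order estimators of Robins et al. (2008). The parameters are specified in the proof.

## 5 Appendix: Proofs

### 5.1 A lower bound with prescribed marginals

Throughout, $N$ is sufficiently large. Put

$$L=\big\lceil(\log N/\log\log N)^{1/2}\big\rceil,\qquad\eta=L^{-40L}.$$

Then $\eta=\exp\{-(20+o(1))\sqrt{\log N\log\log N}\}$, and $(CL\eta)^L=N^{-20+o(1)}$ for every fixed $C$. Both theorems rest on the following lemma.

**Lemma 5.1.** *Let $d\ge2$, assume (A1), and let $f^*$ be a density on $\mathbb R^d$. Let an interval $A$, an integer $T$, numbers $p\in(0,1]$ and $\delta>0$, and a function $\omega$ depend on $N$. Suppose that the following conditions hold with a fixed $C_0$.*

- *(B1) $f^*(\mathbf x)\le C_0f^*(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one coordinate only and both values of this coordinate lie in $A$.*
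- *(B2) $\int_Af_j^*\le p$ for $j=1,2$, and $f^*\ge p/(C_0|A|^d)$ on $A^d$.*
- *(B3) $\omega$ has constant sign on $A$, and $\sup_A|\omega|\le C_0\inf_A|\omega|$.*
- *(B4) $Np/T\le\eta$, $\delta\le\eta$ and $T\eta^2\to\infty$.*

*Let $\mathcal G$ be the set of functions $g=g_1(x_1)+g_2(x_2)$ with $g_j\in C_c^\infty(A)$ and $|g_j^{(n)}|\le C_n'\delta(T/|A|)^n$ for all $n\ge0$, where the $C_n'$ are suitable constants. Then*

$$\inf_{\hat\Lambda}\ \sup_{f\in\mathcal F_1,\ g\in\mathcal G}\mathbb E\Big|\hat\Lambda-\int\omega g_1\Big|\ge c\,\eta\,\delta\int_A|\omega| .$$

**Proof.** We construct two priors on $(f,g)$ and compare them in five steps.

***Step 1: Hidden states.*** Let $\pi_0$ be the uniform distribution on $[-1,1]$. With the Legendre polynomials $P_n$, let $\pi_1$ be the signed measure with $\pi_0$-density $\sum_{n\le L(L+1)}(2n+1)P_n'(0)P_n(z)$. By orthogonality,

$$\int z^n\,d\pi_1=1\{n=1\}\qquad(0\le n\le L(L+1)).$$

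Since $|P_n|\le1$ and $|P_n'(0)|\le n$, this density is bounded by $18L^6$. The measure $\pi_t=(1-t)\pi_0+t\pi_1$ has mass $1-t$ and first moment $t$. It is positive for all $t$ in

$$\mathcal T=\{nL^{-8}:n=-2L,\dots,2L\}.$$

The Lagrange weights $\ell(t)=\prod_{t'\in\mathcal T\setminus\{t\}}(1-t')/(t-t')$ satisfy $|\ell(t)|\le(2L^8)^{4L}\le L^{36L}$. Define

$$q^0(t)=\frac1{(4L+1)(1-t)},\qquad q^1(t)=q^0(t)+\eta\,\ell(t).$$

Both functions are at least $1/(20L)$ on $\mathcal T$. For every polynomial $Q$ of degree at most $4L$ we have the extrapolation identity

$$\sum_{t\in\mathcal T}\big(q^1(t)-q^0(t)\big)Q(t)=\eta\,Q(1). \tag{E}$$

By (E) and the symmetry of $\mathcal T$, both $q=q^0$ and $q=q^1$ satisfy

$$\sum_tq(t)(1-t)=1,\qquad\sum_tq(t)(1-t)t^3=0 .$$

Hence $q(t)\pi_t(dz)$ is a probability distribution for a *state* $(t,z)$. By (E) with $Q(t)=t$, the means of $z$ under $q^1$ and $q^0$ differ by $\eta$.

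Divide $A$ into $T$ equal cells, on the first and on the second axis. Give these $2T$ cells independent states with this distribution. For $j=1,2$ and $x_j\in A$, let $(t_j,z_j)$ be the state of the cell on axis $j$ that contains $x_j$. In the rest of the proof $\mathbb E$ is the expectation over all states, and $\mathbb E_j$ the expectation over the states on axis $j$ only.

***Step 2: The regression function and a provisional density.*** Fix $\phi_0,\chi_0\in C_c^\infty(0,1)$ with values in $[0,1]$ such that $\phi_0\not\equiv0$ and $\chi_0=1$ on the support of $\phi_0$. Let $\phi$ and $\chi$ vanish outside $A$ and be rescaled copies of $\phi_0$ and $\chi_0$ on each cell. Let $m$ be the probability density obtained by rescaling $\phi_0$ to the whole of $A$.

By (B1) and (B2), $f_j^*\asymp p/|A|$ on $A$ for $j=1,2$. Put

$$\phi_j=\frac{p\,\phi}{\int\phi f_j^*},\qquad a_j=\frac1p\int\chi f_j^*,\qquad\zeta_j=z_j\phi_j(x_j).$$

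Then $\phi_j\asymp\phi$ and $0<a_j\le1$. The components

$$g_1=\delta\zeta_1,\qquad g_2=-\delta\zeta_2$$

define an element of $\mathcal G$. Next let

$$V_1=t_1^3\chi(x_1)+a_2t_1^2(1-t_1)\zeta_1,\qquad V_2=t_2^3\chi(x_2)+a_1t_2^2(1-t_2)\zeta_2,$$

$$H=\frac{(\chi f_1^*)(x_1)\,(\chi f_2^*)(x_2)}{p}\prod_{j\ge3}m(x_j)\cdot\frac{t_1^2}{q(t_1)}1\{t_1=t_2\}\,(\zeta_1+\zeta_2).$$

Here $\zeta_j=V_j=0$ for $x_j\notin A$, and $H=0$ outside $A^d$. The provisional density, not yet normalized, is

$$\tilde f=f^*(1-V_1)(1-V_2)+H .$$

We need two identities. First,

$$\mathbb EV_1=(\chi+a_2\phi_1)\sum_tq(t)(1-t)t^3=0 .$$

Second,

$$\mathbb E_2\Big[\frac{1\{t_1=t_2\}}{q(t_1)}(\zeta_1+\zeta_2)\Big]=(1-t_1)\zeta_1+t_1\phi_2(x_2),$$

and integration over $x_2$ gives

$$\int\mathbb E_2H\,dx_2=f_1^*(x_1)V_1\prod_{j\ge3}m(x_j).$$

Both identities also hold with the indices 1 and 2 interchanged.

***Step 3: Exact marginals.*** Put $G_j=f_j^*(x_j)V_j\prod_{j'\ne j}m(x_{j'})$ for $j=1,2$, and

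$$F_1=G_1-f^*V_1,\qquad F_2=G_2-f^*V_2,\qquad F_3=f^*V_1V_2+H-G_1-G_2 .$$

Then $\tilde f=f^*+F_1+F_2+F_3$. With the operators $M_jF=m(x_j)\int F\,dx_j$ define

$$f=f^*+(I-M_1)F_1+(I-M_2)F_2+(I-M_1)(I-M_2)F_3 .$$

For $j=1,2$ the function $(I-M_j)F_j$ integrates to zero over $x_j$. It also integrates to zero over all the other variables together, because $F_j$ does. The last term integrates to zero over $x_1$ and over $x_2$. Thus $f$ has exactly the one-dimensional marginals of $f^*$.

Since $|t|\le2L^{-7}$ on $\mathcal T$, condition (B2) gives $|F_1|,|F_2|,|F_3|\lesssim f^*/L$. For $j=1,2$ the functions $F_j$ and $F_3$ vanish unless $x_j\in A$, and (B1) gives

$$M_j\big(f^*1\{x_j\in A\}\big)\lesssim f^*1\{x_j\in A\}.$$

Therefore $|f-f^*|+|\tilde f-f^*|\lesssim f^*/L$. In particular $f\in\mathcal F_1$ for all values of the states. The laws of $(f,g)$ under $q^0$ and $q^1$ are our two priors.

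We now show that the correction is invisible, in the sense that

$$\mathbb E\|f^{\otimes N}-\tilde f^{\otimes N}\|_1\to0 . \tag{C}$$

By Step 2, $\mathbb E_jM_jF_j=\mathbb E_jM_jF_3=0$ for $j=1,2$. Given the states on the other axis, each of $M_jF_j(\mathbf x)$ and $M_jF_3(\mathbf x)$ is a sum of $T$ independent terms bounded by $Cf^*(\mathbf x)/T$. Their second moments are therefore at most $Cf^*(\mathbf x)^2/T$. Minkowski's inequality gives the same bound for $M_1M_2F_3$. All these functions vanish unless $x_1\in A$ or $x_2\in A$, so

$$\mathbb E\big\|f^{1/2}-\tilde f^{1/2}\big\|_2^2\lesssim p/T\le\eta/N .$$

It remains to control the mass $Z=\int\tilde f=1+\int F_3$. Split the last integral according to the cells $a$ and $a'$ containing $x_1$ and $x_2$. This gives $Z-1=\sum_{a,a'}\xi_{aa'}$, where $\xi_{aa'}$ depends only on the states of $a$ and $a'$, and $|\xi_{aa'}|\lesssim p/T^2$. Since $\mathbb E_1Z=\mathbb E_2Z=1$, we may replace each $\xi_{aa'}$ by $(I-\mathbb E_1)(I-\mathbb E_2)\xi_{aa'}$. Symmetrizing once on each axis with independent random signs $e_a,e'_{a'}$ yields

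$$\mathbb EZ^{2N}\le\mathbb Ee^{2N(Z-1)}\le\mathbb E\exp\Big(8N\sum_{a,a'}e_ae'_{a'}\xi_{aa'}\Big).$$

For numbers $c_{aa'}$ with $S^2=\sum c_{aa'}^2<1$, the sub-Gaussian bound for signs and Jensen's inequality give

$$\mathbb E\exp\Big(\sum c_{aa'}e_ae'_{a'}\Big)\le\mathbb E\exp\Big(\frac12\sum_{a'}\Big(\sum_ac_{aa'}e_a\Big)^2\Big)\le(1-S^2)^{-1/2}.$$

In our case $S\lesssim Np/T\le\eta$, so $\mathbb EZ^{2N}\le1+o(1)$. As $\mathbb EZ^N\ge(\mathbb EZ)^N=1$, we obtain $\mathbb E(Z^N-1)^2\to0$. Finally, the Hellinger bound for product measures gives

$$\|f^{\otimes N}-\tilde f^{\otimes N}\|_1\le2\sqrt N\,\big\|f^{1/2}-(\tilde f/Z)^{1/2}\big\|_2+|Z^N-1|\le4\sqrt N\,\big\|f^{1/2}-\tilde f^{1/2}\big\|_2+|Z^N-1| .$$

This proves (C).

***Step 4: The priors agree on small trees.*** Let $\varphi$ be the error density, and let $\varphi_L(y,\cdot)$ be the Taylor polynomial of degree $L$ of $\tau\mapsto\varphi(y-\tau)$ at $\tau=0$. For $|\tau|\lesssim\delta$, the Cauchy–Schwarz inequality and the orthogonality of the Hermite polynomials give

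$$\int|\varphi(y-\tau)-\varphi_L(y,\tau)|\,dy\le\Big(\sum_{n>L}\frac{(\tau/\sigma)^{2n}}{n!}\Big)^{1/2}\le(C\eta)^L .$$

For $q=q^\iota$ with $\iota\in\{0,1\}$, consider the mixture density of the data and its approximation,

$$P^\iota=\mathbb E\prod_kf(\mathbf x_k)\varphi(y_k-g(\mathbf x_k)),\qquad\tilde P^\iota=\mathbb E\prod_k\tilde f(\mathbf x_k)\varphi_L(y_k,g(\mathbf x_k)).$$

By (C),

$$\|P^\iota-\tilde P^\iota\|_1\le o(1)+\big((1+(C\eta)^L)^N-1\big)\,\mathbb EZ^N\to0 .$$

Regard the $2T$ cells as the vertices of a graph. An observation is *attached* to the cells that contain its first and its second coordinate, if there are any. If it is attached to two cells, it forms an edge between them. Call the design *regular* if the graph has no cycle, a double edge counting as a cycle, and if at most $L$ observations are attached to each connected component. We claim that $\tilde P^0=\tilde P^1$ whenever the design is regular.

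To see this, expand the product in $\tilde P^\iota$. For each observation choose one of the two summands of $\tilde f$, and expand $\varphi_L$ in powers of $g=\delta(\zeta_1-\zeta_2)$. The result is a linear combination of products, with coefficients that depend neither on the states nor on $\iota$. In each product an observation contributes one of the following, with exponents between $0$ and $L$:

- a *link* $\dfrac{t_1^2}{q(t_1)}1\{t_1=t_2\}(\zeta_1+\zeta_2)(\zeta_1-\zeta_2)^n$ between its two cells;
- a *single factor* $(1-V_j)\zeta_j^{n_j}$ for each cell to which it is attached.

The links divide the cells into connected clusters, and the expectation factorizes over these clusters. Consider a cluster with $e$ links and $e'$ single factors. By regularity it has $e+1$ cells, and $e+e'\le L$. The links force a common value $t$ on all its cells. The states contribute $q(t)^{e+1}$ and the links contribute $q(t)^{-e}$. Hence the expectation for the cluster is $\sum_tq(t)Q(t)$, where

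$$Q(t)=t^{2e}\int\prod_{\text{links}}(\zeta_1+\zeta_2)(\zeta_1-\zeta_2)^n\prod_{\text{single factors}}(1-V_j)\zeta_j^{n_j}\ d\pi_t^{\otimes(e+1)} .$$

This polynomial does not depend on $\iota$, and its degree is at most $2e+3e'+e+1\le4L$. By (E) it suffices to show that $Q(1)=0$.

At $t=1$ we have $1-V_j=1-\chi$. Since $(1-\chi)\phi=0$, the single factors are then free of the variables $z$. The product of the links has degree at most $L(L+1)$ in each $z$. Integration against $\pi_1^{\otimes(e+1)}$ therefore extracts the coefficient of the monomial in which each of the $e+1$ variables occurs exactly once. There are two cases.

- If some link has $n\ge1$, the product is divisible by the corresponding $\zeta_1^2-\zeta_2^2$. Every monomial then contains a square.
- If all links have $n=0$, the product is homogeneous of degree $e<e+1$. This includes the case $e=0$.

In both cases the coefficient vanishes, and the claim follows.

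***Step 5: Conclusion.*** Under any $f\in\mathcal F_0$, an observation is attached to a given cell with probability $O(p/T)$, and to two given cells with probability $O(p/T^2)$. The expected number of cycles is thus at most

$$\sum_{n\ge1}T^{2n}(CNp/T^2)^{2n}=O(\eta^2).$$

A component with more than $L$ observations contains $L+1$ of them that can be ordered so that each one after the first shares a cell with an earlier one. The expected number of such sequences is at most $N(CLNp/T)^L\le N(CL\eta)^L=o(1)$. So the design is regular with probability tending to one, and Step 4 gives $\|P^0-P^1\|_1\to0$.

By (B3), $\int\omega g_1$ is a linear combination of the $T$ independent variables $z$ on the first axis, with coefficients of equal sign and comparable size. Their sum has modulus $W\asymp\delta\int_A|\omega|$. The two prior means of $\int\omega g_1$ differ by $\eta W$, while the standard deviations are $O(W/\sqrt T)=o(\eta W)$ by (B4).

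Given an estimator, decide for the prior whose mean is nearer to it. The two error probabilities of this test sum to $1-o(1)$. Hence under one of the priors the estimator errs by at least $\eta W/4$ with probability at least $1/2-o(1)$. $\square$

### 5.2 Proof of Theorem 3.2

Since $R_N(i)$ is nonincreasing in $i$, the theorem follows from four statements:

$$R_N(2)\lesssim N^{-\rho_2}, \tag{5.1}$$

$$R_N(0)\lesssim N^{-\rho_1}, \tag{5.2}$$

$$R_N(d)\gtrsim N^{-\rho_2}, \tag{5.3}$$

$$R_N(1)\ge\eta^CN^{-(\mu+r)/(\nu+1)}. \tag{5.4}$$

***Proof of (5.1).*** Let $f\in\mathcal F_0$, so that $f_1\asymp\langle x\rangle^{-1-\nu}$. With $K_h=K(\cdot/h)/h$ we have $U_h=u_1*K_h$. This function is even and integrable with integral one, and $U_h*\psi_1=K_h$. Consequently

$$\int v=0,\qquad\int vg_1=\int K_h\theta_1-\int g_1f_1=\vartheta+O(h^s).$$

Plancherel's identity gives $\|v\|_2\lesssim h^{-\beta-1/2}$, and (A4) gives $|v(x)|\lesssim|x|^{-1-\mu}$ for $|x|\ge x_0$.

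It follows from (2.2) that $\int v_l=0$ for every $l$ and that $\sum_lv_l=v$ in $L^1$. For $l\ge1$ the function $v_l$ is supported in $I_{l-1}\cup I_l$ and bounded by $C2^{-l(1+\mu)}$. Since $g$ is additive, $\int b_lgf=\int v_lg_1$. Using (A2) we obtain

$$\Big|\int bgf-\vartheta\Big|\lesssim h^s+2^{-J(\mu+r)},\qquad\|b_0\|_{L^2(f)}\lesssim h^{-\beta-1/2},\qquad\|b_l\|_{L^2(f)}\lesssim2^{l(\nu/2-\mu)}\quad(l\ge1). \tag{5.5}$$

The risk of the estimator in Step (1) is therefore at most a constant times

$$h^s+N^{-1/2}h^{-\beta-1/2}+2^{-J(\mu+r)}+N^{-1/2}\sum_{l=0}^J2^{l((\nu+a)/2-\mu-r)} \tag{5.6}$$

with $a=2r$. For general $a\ge0$ choose $h=N^{-1/(2s+2\beta+1)}$ and $2^J\asymp N^{1/(\nu+a)}$. If the exponent in the sum is positive, the last term has the order of the third. Otherwise it is $O(N^{-1/2}\log N)$, which is negligible. Hence (5.6) is at most of order

$$N^{-s/(2s+2\beta+1)}+N^{-(\mu+r)/(\nu+a)}. \tag{5.7}$$

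This argument also applies for $d=1$.

Now let $f\in\mathcal F_2$ and let $\bar b$ be as in Step (2). Then $f_1=f_1^*$ and

$$\int\bar bgf=\int\bar bgf^*=\int bgf^*+O(N^{-1/2}),\qquad\|\bar b\|_{L^2(f)}=\|\bar b\|_{L^2(f^*)}\le\|b\|_{L^2(f^*)}+N^{-1/2}.$$

So the same risk bound holds for Step (2), which proves (5.1).

***Proof of (5.2).*** Conditioning on the design gives

$$\mathbb E\Big|\sum_k\hat w_kY_k-\vartheta\Big|\le\mathbb ED(\hat{\mathbf w})+\mathbb E|\vartheta_N-\vartheta|\le\mathbb ED(\mathbf w)+BN^{-1/2},$$

where $w_k=b(\mathbf X_k)/N$ and $b$ is built from the true density. Let $\Delta_N$ be the empirical measure of the predictors minus their law. Then

$$\sum_kw_kg(\mathbf X_k)-\vartheta_N=\Big(\int bgf-\vartheta\Big)+\Delta_N(bg)+\Delta_N(g_1).$$

The first term is bounded by (5.5). The variance term of $D$ and the intercept in $\Delta_N(bg)$ contribute $O(N^{-1/2}\|b\|_{L^2(f)})$ in expectation.

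For the remaining terms let $F\in L^2(f)$ vanish unless $x_j\in I_{l-1}\cup I_l$. For $n\in\mathbb Z$ and $x\in[n,n+1)$ write

$$g_j(x)=g_j(n)+\int_n^{n+1}g_j'(\tau)1\{x\ge\tau\}\,d\tau .$$

For every $\tau\in[n,n+1)$,

$$\mathbb E\big|\Delta_N(F1\{\tau\le x_j<n+1\})\big|\le N^{-1/2}\|F1\{n\le x_j<n+1\}\|_{L^2(f)} .$$

Summing over $n$ and applying the Cauchy–Schwarz inequality, we get

$$\mathbb E\sup_{\Theta}|\Delta_N(Fg_j)|\lesssim N^{-1/2}\sum_n\langle n\rangle^{-r}\|F1\{n\le x_j<n+1\}\|_{L^2(f)}\lesssim N^{-1/2}2^{l(1/2-r)}\|F\|_{L^2(f)} .$$

For $l\le J$ we apply this to $F=b_l$ with every $j$. We also apply it with $j=1$ to $F=1\{x_1\in I_l\}$, whose norm is $O(2^{-l\nu/2})=O(2^{l(\nu/2-\mu)})$. The part of $\Delta_N(g_1)$ from $|x_1|>2^Jx_0$ has expected supremum $O(2^{-J(\nu+r)})$.

Thus $\mathbb ED(\mathbf w)$ is at most a constant times (5.6) with $a=\max\{1,2r\}$, and (5.7) yields (5.2).

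***Proof of (5.3).*** We use two consequences of the assumptions.

First, let $j\in\{1,2\}$ and $g_j\in C_c^\infty(\mathbb R)$. By (A3) the function $\theta_j=u_j*g_j$ satisfies $\psi_j*\theta_j=g_j$, and $\|\theta_j\|_{C^s}\lesssim\|g_j\|_{C^n}$ for some fixed $n$.

Second, by (A2) and (A4) the function $\omega=u_1-f_1^*$ satisfies $-\omega(x)\asymp x^{-1-\mu}$ for large $x$. If $g_1\in C_c^\infty(\mathbb R)$ is supported in this range and $f_1=f_1^*$, then $\vartheta=\int\omega g_1$.

We compare the zero signal with two alternatives in which only $\theta_1$ is nonzero. Let $\phi_0$ be as in Lemma 5.1 and let $c$ be small.

For the first alternative take $g_1(x)=ch^{s+\beta}\bar\phi(x/h)$, where $\bar\phi=\phi_0*\phi_0(-\cdot)$ and $h=N^{-1/(2s+2\beta+1)}$. Then

$$\Phi_{\theta_1}(w)=ch^{s+\beta+1}|\Phi_{\phi_0}(hw)|^2/\Phi_{\psi_1}(w)\ge0 .$$

Hence $\int\langle w\rangle^s\Phi_{\theta_1}\le Cc$, and the signal lies in $\Theta$. Moreover $\theta_1(0)\gtrsim h^s$ and $\int g_1f_1^*=o(h^s)$.

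For the second take $g_1(x)=cT^{-r}\phi_0(x/T-1)$ with $T=N^{1/(\nu+2r)}$. This signal lies in $\Theta$, and $|\vartheta|\gtrsim T^{-\mu-r}$.

In both cases the Kullback–Leibler divergence $N\int g_1^2f_1^*/(2\sigma^2)$ is bounded. The two-point method [see Tsybakov (2009), Theorem 2.2] gives (5.3).

***Proof of (5.4).*** Apply Lemma 5.1 with $\omega=u_1-f_1^*$ and

$$A=[T,2T],\qquad p=C_1T^{-\nu},\qquad T=\big\lceil(C_1N/\eta)^{1/(\nu+1)}\big\rceil,\qquad\delta=\eta T^{-r},$$

where $C_1$ is a large constant. Conditions (B1) and (B2) follow from (A2), condition (B3) was verified above, and (B4) holds because $\eta=N^{-o(1)}$.

The cells have length one, so each derivative of $g_1$ and $g_2$ is $O(\eta T^{-r})$. As $\eta\to0$, the signals with components $u_j*g_j$ lie in $\Theta$. The lemma gives $R_N(1)\gtrsim\eta^2T^{-\mu-r}$, which implies (5.4). $\square$

***Proof of Remark 3.3.*** In the last construction $\phi$ and $\chi$ vanish near the ends of the cells, so $F_1,F_2,F_3$ are smooth. Each derivative of $\phi$ and $\chi$ is $O(1)$, and each derivative of $m$ is $O(1/T)$. The derivatives of $f^*$ and $f_j^*$ are bounded by multiples of $f^*$ and $f_j^*$. The pointwise estimates of Step 3 in Lemma 5.1 therefore apply to each derivative and give $|\partial^{\mathbf n}(f-f^*)|\le C_{\mathbf n}f^*/L$. The assertion follows by the quotient rule. $\square$

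### 5.3 Proof of Theorem 4.1

***The case $i\ge2$.*** The function $b=\omega(x_1)/f^*(\mathbf x)$ is bounded, and $\int bgf^*=\Lambda$. The projection argument in the proof of (5.1) gives $R_N^\Lambda(2)\lesssim N^{-1/2}$. For the lower bound, compare $g=0$ with $g=N^{-1/2}\bar\phi(x_1)$, where $\bar\phi$ is now any smooth function with $\int\omega\bar\phi\ne0$.

***The lower bound for $i=1$.*** Choose a fixed closed interval $A\subset(0,1)$ on which $\omega$ has no zero. Apply Lemma 5.1 with $p=1$, $T=\lceil N/\eta\rceil$ and $\delta=\eta T^{-\alpha}$. The components of the functions in $\mathcal G$ have Hölder norm $O(\delta T^\alpha)=o(1)$. Hence $R_N^\Lambda(1)\gtrsim\eta^{2+\alpha}N^{-\alpha}$.

***The upper bound for $i=0$.*** Put $f_-=(1-\kappa)\inf f^*$ and $\lambda=1-f_-/f_+\in(0,1)$. Run (4.1) for $K_1+K_2$ steps, where

$$K_1=\Big\lceil\frac{\log N}{\log(1/\lambda)}\Big\rceil,\qquad K_2=\big\lfloor(\tfrac12-\alpha)\sqrt{\log N}\big\rfloor,\qquad n=\Big\lfloor\frac N{K_1+K_2}\Big\rfloor .$$

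Take $T_l=T'=\lfloor n/K_1\rfloor$ in the first $K_1$ steps, and $T_l=T''=T'\lceil e^{\sqrt{\log N}}\rceil$ in the others. Note that $\mathcal V_{T'}\subset\mathcal V_{T''}$. Below, $\|\cdot\|$ is the norm of $L^2([0,1]^d)$.

We begin with the bias. On $\mathcal V_T$ the operator $S_TF=F-\Pi_T(fF)/f_+$ is self-adjoint with norm at most $\lambda$. Let $g^{[T]}$ be the $L^2(f)$ projection of $g$ onto $\mathcal V_T$, so that $\|g-g^{[T]}\|\lesssim T^{-\alpha}$. The means $\bar g^{(l)}=\mathbb E\hat g^{(l)}$ satisfy

$$\bar g^{(l)}=\bar g^{(l-1)}+\Pi_{T_l}\big(f(g-\bar g^{(l-1)})\big)/f_+ ,$$

or equivalently $\bar g^{(l)}-g^{[T_l]}=S_{T_l}(\bar g^{(l-1)}-g^{[T_l]})$. Hence $\|\bar g^{(l)}\|\le C$ for all $l$, and

$$\|\bar g^{(K_1+K_2)}-g\|\lesssim\lambda^{K_2}\big(\lambda^{K_1}+(T')^{-\alpha}\big)+(T'')^{-\alpha}\le N^{-\alpha}e^{-c\sqrt{\log N}} .$$

Since $\Lambda=\int\omega(x_1)g(\mathbf x)\,d\mathbf x$, this bounds the bias.

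We also need a uniform bound on the means. Decompose $\bar g^{(l)}$ into a constant and components $\bar g_j^{(l)}$ with Lebesgue integral zero. Since $f$, $g$ and $\|\bar g^{(l-1)}\|$ are bounded, the recursion gives

$$\bar g_j^{(l)}=(1-\bar f_j/f_+)\,\bar g_j^{(l-1)}+O(1)$$

uniformly, where $\bar f_j\in[f_-,f_+]$ is the cell average of $f_j$. Thus $\|\bar g^{(l)}\|_\infty\lesssim\log N$.

For the variance let $\Sigma_l$ be the supremum of $\operatorname{Var}\big(\int F\hat g^{(l)}\big)$ over $\|F\|\le1$. It suffices to consider $F\in\mathcal V_{T_l}$. As $\|\Pi_T(\cdot,\mathbf x)\|^2\le dT$, we have $\operatorname{Var}\big(\hat g^{(l-1)}(\mathbf x)\big)\le dT_l\Sigma_{l-1}$. Conditioning on the first $l-1$ batches gives

$$\operatorname{Var}\Big(\int F\hat g^{(l)}\Big)\le\operatorname{Var}\Big(\int(S_{T_l}F)\,\hat g^{(l-1)}\Big)+\frac Cn\int F^2\Big(\sigma^2+\mathbb E\big(g-\hat g^{(l-1)}\big)^2\Big).$$

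It follows that

$$\Sigma_l\le(1+CT_l/n)\,\Sigma_{l-1}+C(\log N)^2/n .$$

The product of the factors $1+CT_l/n$ over the first $K_1$ steps is bounded. Over the last $K_2$ steps it is at most $e^{K_2\sqrt{\log N}}\le N^{1/2-\alpha}$. Therefore

$$\Sigma_{K_1+K_2}\lesssim(\log N)^4N^{-1/2-\alpha}.$$

Since $1/2+\alpha>2\alpha$, the standard deviation is smaller than the bound on the bias by a power of $N$. This completes the proof. $\square$
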